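# One Random Point Suffices: A Short Proof of the Worst-Case Downstream Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-robust pre-training seeks an initialization from which every downstream task can be learned with few samples. The main theorem of Wang, Chen, Xie, Fang and Lin bounds this sample size in terms of the worst initial risk. Their proof, like the standard proofs of such bounds, builds a net of the parameter space, counts its points and takes a union bound. This paper gives a two-paragraph proof with no discretization. We apply Hoeffding's inequality near one location and then draw that location at random. The proof covers the full theorem and improves its constants. We also show that the initial risk in the bound can be replaced by the target accuracy.

## 1 Introduction

A pre-trained model is usually adapted to many tasks, and data for some of them may be scarce. A natural measure of its quality is therefore the number of samples needed by the hardest task. Wang et al. [1] call this concern *downstream-task robustness* and address it by minimizing the largest upstream risk. Their main theorem [1, Theorem 5.4] bounds the worst-case sample complexity of empirical risk minimization (ERM) by a function of the largest risk at initialization.

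The obstacle in proving such a theorem is that the ERM depends on the sample, so a concentration inequality cannot be applied to it directly. The usual remedy is to prepare a finite net in advance, so that wherever the ERM lands, some net point is nearby [1, 2, 3].

We do not need a point that is always nearby. A single uniformly random point is near the ERM with a small probability, and this probability is *the same for every sample*. We can therefore divide by it. The averaging principle behind this step is old. Its closest forms are Occam's hammer of Blanchard and Fleuret [4] and the analysis of universal portfolios by Blum and Kalai [5].

This paper makes three contributions. (i) We prove [1, Theorem 5.4] without nets, covering numbers, union bounds or uniform convergence. The entire proof is Appendix B.1. (ii) We clarify which assumptions the theorem needs and how much it says about initialization. (iii) For completeness, we include a short proof, by standard tools, of the other theorem of [1], on softmax weighted gradient descent.

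## 2 Setup and Methodology

Let $\Theta\subset\mathbb R^d$ be the parameter space and $P$ a distribution on a data space $\mathcal Z$. There are $T$ upstream losses $\ell_t:\Theta\times\mathcal Z\to[0,B]$. A downstream task is a point $\lambda$ of the probability simplex $\Lambda=\Delta_T$, with loss $\ell_\lambda=\sum_t\lambda_t\ell_t$. For i.i.d. samples $z_1,\dots,z_N\sim P$, write

$$
f_\lambda(\theta)=\mathbb E_{z\sim P}[\ell_\lambda(\theta,z)],\qquad 
\hat f_\lambda(\theta)=\frac1N\sum_{i=1}^N\ell_\lambda(\theta,z_i),
$$

and let $\theta_\lambda^*$ minimize $f_\lambda$ over $\Theta$. As in [1], minimizers are taken to exist, and losses and estimators to be measurable.

In [1], each $\ell_t(\cdot,z)$ is $\mu$-strongly convex, $L$-smooth and $L'$-Lipschitz, and each upstream risk has minimum zero. Adaptation from an initialization $\theta_0$ is modeled as ERM over

$$
\Theta_\lambda(\theta_0)=\{\theta\in\Theta:\|\theta-\theta^*_\lambda\|\le R_\lambda\},\qquad 
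R_\lambda=\sqrt{\tfrac2\mu f_\lambda(\theta_0)}.
$$

Denote this ERM by $\hat\theta_\lambda$. The sample complexity $N_\lambda(\theta_0,\epsilon,\delta)$ is the least sample size from which on $f_\lambda(\hat\theta_\lambda)-f_\lambda(\theta_\lambda^*)\le\epsilon$ holds with probability at least $1-\delta$. For $\epsilon>0$ and $0<\delta<1$, the statement to be proved is

$$
\max_{\lambda\in\Lambda}N_\lambda(\theta_0,\epsilon,\delta)\le
\frac{8dB^2}{\epsilon^2}\log\left(1+\frac{16L'}{\epsilon}\sqrt{\frac2\mu\max_{\lambda\in\Lambda}f_\lambda(\theta_0)}\right)
+\frac{8B^2}{\epsilon^2}\log\frac2\delta. \tag{1}
$$

The only result we cite in its proof is Hoeffding's inequality [6]. If $Y_1,\dots,Y_N$ are i.i.d. with values in $[-B,B]$, then for $s>0$,

$$
\Pr\left(\frac1N\sum_{i=1}^NY_i\le \mathbb E[Y_1]-s\right)\le e^{-Ns^2/(2B^2)}. \tag{2}
$$

Our method is to bound the probability of a smaller event than failure, namely that the ERM fails *and lands in a given small ball*. One application of (2) handles this event. When the center of the ball is random, the extra condition only multiplies the failure probability by a known constant.

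## 3 Explanation

We first state what the method gives for one task, dropping the subscript $\lambda$.

**Proposition 3.1.** *Let $\Theta\subset\mathbb R^d$ be any set, and let $\ell:\Theta\times\mathcal Z\to[0,B]$ be $L'$-Lipschitz in its first argument. Fix $\theta^*\in\Theta$ and $R\ge0$. Suppose that an estimator $\hat\theta\in\Theta$ always satisfies $\|\hat\theta-\theta^*\|\le R$ and $\hat f(\hat\theta)\le\hat f(\theta^*)$. Then for every $\epsilon>0$,*

$$
\Pr\left(f(\hat\theta)-f(\theta^*)\ge\epsilon\right)\le\left(1+\frac{4L'R}{\epsilon}\right)^d e^{-N\epsilon^2/(8B^2)}. \tag{3}
$$

Solving for $N$ gives the main theorem.

**Theorem 3.2.** *Suppose that every $\ell_t(\cdot,z)$ is $L'$-Lipschitz with values in $[0,B]$. For every $\lambda\in\Lambda$, the ERM $\hat\theta_\lambda$ has excess risk below $\epsilon$ with probability at least $1-\delta$ whenever*

$$
N\ge
\frac{8dB^2}{\epsilon^2}\log\left(1+\frac{4L'}{\epsilon}\sqrt{\frac2\mu\max_{\lambda\in\Lambda}f_\lambda(\theta_0)}\right)
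+\frac{8B^2}{\epsilon^2}\log\frac1\delta. \tag{4}
$$

*In particular, (1) holds.*

To see what is saved, consider the shortest earlier route that we know, the centered net argument as presented in [3, Theorem 5]. It can be trimmed further by covering only the parameters of large excess risk. Even then, besides a Lipschitz estimate and Hoeffding's inequality, it needs five steps:

1. Choose a maximal separated set.
2. Deduce from maximality that it is a net.
3. Deduce from separation that the balls of half the radius are disjoint.
4. Compare volumes to count these balls.
5. Take a union bound.

In [1], the first four steps are inside a quoted covering lemma. Our proof replaces all five by one fact: a uniform point of a ball of radius $R+r$ lies in a given sub-ball of radius $r$ with probability $(1+R/r)^{-d}$.

**Remark 3.3.** The factor $(1+R/r)^d$ can be smaller than the size of every $r$-net. By Kershner's theorem [7], the least number of discs of radius $r$ covering a disc of radius $R$ is $(2\pi/\sqrt{27}+o(1))(R/r)^2$ as $R/r\to\infty$, and $2\pi/\sqrt{27}>1.2$.

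**Remark 3.4.** A footnote in [1] suggests that strong convexity, smoothness and Lipschitz continuity are needed only for the expected losses. For the first two this is correct, since Theorem 3.2 uses neither. With all three imposed only in expectation, however, (1) is false. Appendix C gives an example. The proof in [1], like ours, uses the Lipschitz continuity of the empirical risk.

Proposition 3.1 does not require $\hat\theta$ to be a minimizer. Under convexity, we may therefore move the ERM toward $\theta^*_\lambda$ before applying it.

**Corollary 3.5.** *Suppose in addition that $\Theta$ is convex and every $\ell_t(\cdot,z)$ is $\mu$-strongly convex. Then (4) remains sufficient with $\max_\lambda f_\lambda(\theta_0)$ replaced by $\epsilon$. This holds both for ERM over $\Theta_\lambda(\theta_0)$ and for ERM over all of $\Theta$.*

Thus (4) improves on a bound that ignores the initialization only when $\max_\lambda f_\lambda(\theta_0)<\epsilon$. In that case $\theta_0$ is already $\epsilon$-optimal for every task.

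## 4 Algorithm

This section is independent of Section 3. Let $f_t=\mathbb E_z[\ell_t(\cdot,z)]$ and $F=\max_t f_t$, and let $\theta^*_{\max}$ minimize $F$. Softmax weighted gradient descent [1] uses parameters $\alpha_k>0$ and the update

$$
\theta_{k+1}=\theta_k-\eta v_k,\qquad 
v_k=\sum_{t=1}^Tw_{k,t}\nabla f_t(\theta_k),\qquad 
w_{k,t}=\frac{e^{\alpha_kf_t(\theta_k)}}{\sum_{s}e^{\alpha_kf_s(\theta_k)}}.
$$

We follow the analysis in [1] in this indexing and in taking the iterates to lie in a convex set $\Theta$ on which the assumptions hold. The next statement is [1, Theorem 3.1], with the constant $2$ lowered to $3/2$.

**Theorem 4.1.** *Suppose that each $f_t$ is convex, with $0\le f_t\le B$ and $\|\nabla f_t\|\le L'$. Put $R_0=\|\theta_0-\theta^*_{\max}\|>0$ and $\epsilon_k=\frac{R_0L'}{4\sqrt{k+1}}$. If $\eta=\frac{R_0}{L'\sqrt K}$ and $\alpha_k\ge\frac1{\epsilon_k}\log\frac{TB}{\epsilon_k}$, then $\bar\theta_K=\frac1K\sum_{k=0}^{K-1}\theta_k$ satisfies*

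$$
F(\bar\theta_K)-F(\theta^*_{\max})\le\frac{3R_0L'}{2\sqrt K}.
$$

## 5 Conclusion

The worst-case downstream sample complexity bound follows from one scalar tail inequality and one random point. The argument needs only bounded Lipschitz losses. Corollary 3.5 indicates that a finer model of adaptation is needed to explain the benefit of minimax pre-training observed in [1].

---

# Supplementary Materials

## A Related Work

**Covering arguments.** Sample size bounds of order $d\epsilon^{-2}\log(1/\epsilon)$ are classical in stochastic programming [2, 15], and the recent survey [3] proves them with a net. Carmon, Livni and Yehudayoff [8] obtain a sharper rate for convex losses by combining a net with Bregman divergences. Cheng et al. [9] obtain logarithm-free bounds for Lipschitz losses. The bounds in [8, 9] grow polynomially with the Lipschitz constant, which enters (1) only through a logarithm.

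**Stability.** For strongly convex losses, stability gives dimension-free bounds without nets [10, 11]. The resulting sample sizes are at least of order $L'^2/(\mu\epsilon)$. They do not imply (1), whose dependence on both $L'$ and $1/\mu$ is logarithmic.

**Averaging over parameters.** The closest earlier statement is the constant-volume case of Occam's hammer [4, Proposition 2]. It uses Fubini's theorem to bound the expected fraction of a data-dependent set on which a pointwise guarantee fails. Our second step is that computation for a ball around the ERM. Blum and Kalai [5] use the probability that a random point lies near an optimizer, and uniform distributions on small balls are standard in PAC-Bayes analysis [12]. Geometrically, the volume ratio is a fractional covering bound [13]. We claim no novelty for this principle. Our contribution is to pair it with the local estimate (5) below, which treats the deterministic ERM on an arbitrary parameter set directly. We are not aware of an earlier proof of (1) along these lines.

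**Convexity and softmax.** Moving an estimator toward the optimum, as in Corollary 3.5, is a standard localization device; see [14] and [15, Chapter 5]. The proof of Theorem 4.1 combines the subgradient calculation used in [1] with the entropy bound familiar from smoothing [16].

## B Proofs

### B.1 The Main Theorem

#### B.1.1 Proof of Proposition 3.1

Call $\theta\in\Theta$ *bad* if $f(\theta)-f(\theta^*)\ge\epsilon$, and put $r=\epsilon/(4L')$.

**A fixed point.** We claim that for every $x\in\mathbb R^d$,

$$
\Pr\left(\hat\theta\text{ is bad and }\|\hat\theta-x\|\le r\right)\le e^{-N\epsilon^2/(8B^2)}. \tag{5}
$$

If no bad parameter lies within distance $r$ of $x$, the event is empty. Otherwise fix one, $y$, which does not depend on the sample. On the event in (5) we have $\|y-\hat\theta\|\le2r$, so

$$
\hat f(y)\le\hat f(\hat\theta)+2rL'\le\hat f(\theta^*)+\epsilon/2 .
$$

But $\hat f(y)-\hat f(\theta^*)$ is an average of $N$ i.i.d. variables in $[-B,B]$ with mean at least $\epsilon$. So (2) with $s=\epsilon/2$ gives (5).

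**A random point.** Draw $X$ uniformly from the ball in $\mathbb R^d$ of radius $R+r$ around $\theta^*$, independently of the sample. This ball contains the ball of radius $r$ around $\hat\theta$. Hence, given any sample, $\|\hat\theta-X\|\le r$ has probability exactly $(1+R/r)^{-d}$. Therefore

$$
(1+R/r)^{-d}\,\Pr(\hat\theta\text{ is bad})
=\Pr\left(\hat\theta\text{ is bad and }\|\hat\theta-X\|\le r\right)
\le e^{-N\epsilon^2/(8B^2)},
$$

where the inequality is (5), applied conditionally on $X$. This is (3). ∎

#### B.1.2 Proof of Theorem 3.2

Each $\ell_\lambda$ is $L'$-Lipschitz with values in $[0,B]$, being a convex combination of such losses. Since $\theta^*_\lambda\in\Theta_\lambda(\theta_0)$, Proposition 3.1 applies to $\hat\theta_\lambda$ and $\theta_\lambda^*$ with $R=\max_\lambda R_\lambda$. Condition (4) says exactly that the right side of (3) is at most $\delta$.

Rounding to an integer does not affect (1). If $\epsilon<B$, the right side of (1) exceeds that of (4) by at least $8\log2>1$. If $\epsilon\ge B$, every parameter is $\epsilon$-optimal and no samples are needed. ∎

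### B.2 The Additional Results

#### B.2.1 Proof of Corollary 3.5

Drop the subscript $\lambda$, let $\hat\theta$ be either ERM, and put $\rho=\sqrt{2\epsilon/\mu}$. Let $\tilde\theta$ be the point of the segment $[\theta^*,\hat\theta]$ at distance $\min\{\rho,\|\hat\theta-\theta^*\|\}$ from $\theta^*$. Since $\hat f$ is convex and $\hat f(\hat\theta)\le\hat f(\theta^*)$, we have $\hat f(\tilde\theta)\le\hat f(\theta^*)$.

If $\tilde\theta\ne\hat\theta$, strong convexity and the optimality of $\theta^*$ give $f(\tilde\theta)-f(\theta^*)\ge\mu\rho^2/2=\epsilon$. So $\tilde\theta$ is bad whenever $\hat\theta$ is. Apply Proposition 3.1 to $\tilde\theta$ with $R=\rho$. ∎

#### B.2.2 Proof of Theorem 4.1

Let $g_k=\sum_tw_{k,t}\big(F(\theta_k)-f_t(\theta_k)\big)$. Since $w_{k,t}\le e^{-\alpha_k(F(\theta_k)-f_t(\theta_k))}$, we have

$$
\alpha_kg_k\le\sum_tw_{k,t}\log\frac1{w_{k,t}}\le\log T,
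$$

the last step by Jensen's inequality. If $B>\epsilon_k$, then $\alpha_k\epsilon_k\ge\log T$, so $g_k\le\epsilon_k$. Otherwise $g_k\le B\le\epsilon_k$. By convexity and $\|v_k\|\le L'$,

$$
F(\theta_k)-F(\theta^*_{\max})-\epsilon_k
\le\langle v_k,\theta_k-\theta^*_{\max}\rangle
\le\frac{\|\theta_k-\theta^*_{\max}\|^2-\|\theta_{k+1}-\theta^*_{\max}\|^2}{2\eta}+\frac{\eta L'^2}{2}.
$$

Average over $k=0,\dots,K-1$. The convexity of $F$ and $\sum_{j=1}^Kj^{-1/2}\le2\sqrt K$ give

$$
F(\bar\theta_K)-F(\theta^*_{\max})\le\frac{R_0^2}{2\eta K}+\frac{\eta L'^2}2+\frac{R_0L'}{2\sqrt K}=\frac{3R_0L'}{2\sqrt K}.\qquad∎
$$

## C Example for Remark 3.4

Take $\Theta=[0,1]$ and $T=2$, and let $z=(z^{(1)},z^{(2)},\dots)$ be a sequence of independent fair bits. For $j\ge1$ put $a_j=1/(j+3)$ and $m(a_j,z)=2z^{(j)}$. At all other $\theta$ put $m(\theta,z)=1$. Define

$$
\ell_1(\theta,z)=\theta^2m(\theta,z),\qquad \ell_2(\theta,z)=(1-\theta)^2m(\theta,z).
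$$

These losses lie in $[0,2]$. Their expectations $\theta^2$ and $(1-\theta)^2$ have minimum zero and satisfy the three regularity assumptions with $\mu=L=L'=2$.

For $\lambda=(\frac12,\frac12)$ we have $f_\lambda(\theta)=(\theta-\frac12)^2+\frac14$. Thus $R_\lambda\ge\frac12$ and $\Theta_\lambda(\theta_0)=\Theta$ for every $\theta_0$. For any $N$, there is almost surely an index $j$ at which all $N$ sampled sequences vanish. The empirical risk is zero at exactly these points $a_j$ and positive elsewhere. Since $a_j\le\frac14$, every ERM has excess risk at least $\frac1{16}$, whatever the sample size.

## D Limitation

The earlier proof is already elementary. Our saving is the removal of its discretization, while a volume ratio and a scalar tail bound remain. Theorem 3.2 improves the constants of (1) but not its order, and sharper rates are known in some parameter ranges [8, 9, 10, 11]. We also keep the idealization of [1] that downstream losses are convex combinations of upstream ones.
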